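# BDCC: Birth–Death Calibration Coresets of Optimal Size for Post-Training Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training quantization (PTQ) fits its rounding to a calibration set, so changing the set changes the quantized weights. The theory of price-preserving coresets avoids this dependence by freezing the quantizer. For general codebooks, the known way to allow refitting is spectral sparsification, which uses $O(D/\varepsilon^2)$ samples for relative excess price $\varepsilon$, where $D$ is the total input width. We show that under subtractive dither the right order is $D/\varepsilon$. From any pool, a polynomial-time selector returns at most $2(1+\varepsilon)^2D/\varepsilon$ weighted samples in expectation. Every dithered quantizer with a periodic codebook, from unclipped GPTQ to exact nearest-codeword search, attains $1+\varepsilon$ times its full-pool price in expectation when refitted on them. The selector sees neither the weights being quantized nor the codebook. The key step is that these discontinuous, non-convex quantizers satisfy the Sherman–Morrison formula of least squares as an inequality. For $L$ layers of width $n$, matching lower bounds give the optimal size $\Theta(L\min\{n^2,n/\varepsilon\})$ with dither and $\Theta(L\min\{n^2,n/\varepsilon^2\})$ without it. We also obtain a fast finite-pool rate for arbitrary finite codebooks with random weights.

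## 1 Introduction

PTQ methods such as GPTQ (Frantar et al., 2023) use calibration data to decide how each weight is rounded. Under a deployment budget, calibration data also decide the bitwidth, granularity and transformation of each layer (Qiu et al., 2026). A calibration coreset has to support both decisions.

PPCC (Anonymous, 2026) studies the second decision. It selects samples that preserve the price gaps between configurations, and proves that its moment discrepancy is at most the expected discrepancy of a random subset. Its Assumption 3.2 freezes every candidate's quantization error before selection. The analysis therefore does not cover a quantizer fitted to the selected samples.

A refitted quantizer searches exponentially many codewords and can exploit any direction that the coreset underestimates. Preserving the price of every error vector prevents this, at a cost of $O(n/\varepsilon^2)$ samples in width $n$ (Batson et al., 2012; Boutsidis et al., 2013). Unconstrained least squares needs only $O(n/\varepsilon)$ (Chen & Price, 2019), but that proof uses the linearity of the solution. This leaves a basic question: *how small can a calibration coreset be if the model quantized on it must be almost as good as the model quantized on the whole pool?*

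Our **first** contribution is a Sherman–Morrison inequality for quantizers (Thm. 3.1). After averaging over the dither, a sample's leverage score limits how much a quantizer can adapt to it, whatever the codebook. The same argument gives a finite-pool error of order $1/M$ for a pool of size $M$ (Thm. 3.2).

Our **second** contribution, and the main result, is the Birth–Death Calibration Coreset (BDCC, Alg. 1). It has expected size $O(D/\varepsilon)$ for every pool, with no logarithmic factor and no assumption on the activations (Thm. 4.1). One further sample per local candidate extends the guarantee to configuration selection under any budget (Cor. 4.2).

Our **third** contribution is a pair of lower bounds (Thm. 5.1). The order $D/\varepsilon$ is necessary already for GPTQ. Without dither, a selector that serves all codebooks needs order $D/\varepsilon^2$. Both bounds hold up to the size at which the covariances can be reproduced exactly. Appx. A discusses earlier work and the ideas we borrow.

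## 2 Refitted Calibration Coresets

### 2.1 Problem Formulation

Layer $l\in[L]$ has input width $n_l$, output curvature $H_l\succeq0$ and a finite set $\mathcal A_l$ of candidates. A configuration is $\alpha\in\prod_l\mathcal A_l$. A sample $x$, which may be a token or a sequence, has input covariance $C_l(x)\succeq0$ at layer $l$.

Given a pool $x_1,\dots,x_M$, a *coreset* is a vector $v\in\mathbb R_{\ge0}^M$, and its size $|v|_0$ is its number of nonzero entries. For fixed damping $\lambda_l\ge0$, define

$$C_l\triangleq\lambda_lI+\frac1M\sum_{i=1}^MC_l(x_i),\qquad A_l\triangleq\lambda_lI+\sum_{i=1}^Mv_iC_l(x_i).$$

Both matrices are required to be positive definite.

Let $\Delta W_l$ be the weight error, in reference coordinates, of candidate $\alpha_l$ calibrated with $A_l$. Its *refitted price* is evaluated on the whole pool:

$$\rho_v(\alpha)\triangleq\frac12\sum_{l=1}^L\mathbb E\operatorname{Tr}\big(H_l\,\Delta W_l\,C_l\,\Delta W_l^\top\big),\tag{1}$$

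where the expectation is over the quantizer's randomness. For $\lambda_l=0$, this is the quadratic price of Qiu et al. (2026) and PPCC. Write $\rho^*(\alpha)$ for its value under full-pool calibration, $A_l=C_l$. We seek a small random coreset with $\mathbb E\rho_v(\alpha)\le(1+\varepsilon)\rho^*(\alpha)$ for every $\alpha$.

### 2.2 Dithered Quantizers and Their Price

Write $\|\delta\|_A^2=\delta^\top A\delta$ and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. A *periodic codebook* is a nonempty finite union of cosets of a full-rank lattice.

**Definition 2.1 (Dithered Quantizer).** After a fixed invertible linear transformation, split the coordinates of $\mathbb R^n$ into consecutive blocks. Block $j$ has a periodic codebook $\mathcal Q_j$ and an independent dither $z_j$, uniform on a period cell. Given $w$ and $A\succ0$, the blocks are processed in order. Step $j$ chooses $\widehat w_j\in\mathcal Q_j+z_j$ to minimize $\|\widehat w-w\|_A^2$, with earlier blocks frozen and later blocks free over the reals.

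Blocks of size one with uniform grids give dithered GPTQ without clipping. A single block gives exact nearest-codeword search. Codebooks may be grids with group-wise step sizes, arbitrary lattices, or periodic extensions of nonlinear codes.

Each candidate assigns a dithered quantizer to every row of its layer, with independent dithers. Its transformations and codebooks may depend on the model and the pool, but not on the coreset. The rounding is refitted.

For one row, with error $\delta=\widehat w-w$, define

$$\Sigma(A)\triangleq\mathbb E[\delta\delta^\top],\qquad F(A)\triangleq\langle\Sigma(A),A\rangle.$$

Thus $F(A)$ is the price observed during calibration, and $\langle\Sigma(A),C\rangle$ is the price paid under covariance $C$.

**Proposition 2.2 (Refitted Price).** *A dithered quantizer has $\mathbb E\delta=0$, its matrix $\Sigma(A)$ does not depend on $w$, and*

$$F(A')\le\langle\Sigma(A),A'\rangle\qquad\text{for all }A,A'\succ0.\tag{2}$$

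*In particular, $F$ is concave and nondecreasing. With $r$ indexing rows,*

$$\rho_v(\alpha)=\frac12\sum_{l,r}[H_l]_{rr}\,\langle\Sigma_{l,r}(A_l),C_l\rangle\ \ge\ \rho^*(\alpha).\tag{3}$$

**Remark.** See Appx. B.1 for the proof. By (3), it suffices to control one row at a time.

## 3 Refitting Error Analysis

We first bound the effect of a single sample (Sec. 3.1), then apply the bound to a random pool (Sec. 3.2).

### 3.1 A Sherman–Morrison Inequality

Inequality (2) gives $F(A+tB)\le F(A)+t\langle\Sigma(A),B\rangle$. The slack is what the quantizer gains by refitting. Dither forces this gain to be of second order.

**Theorem 3.1 (Sherman–Morrison Inequality).** *Let $A\succ0$, $B\succeq0$ and $g\ge\operatorname{Tr}(A^{-1}B)$. For every dithered quantizer and every real $t$ with $1+tg>0$,*

$$F(A+tB)\ \ge\ F(A)+\frac{t}{1+tg}\,\langle\Sigma(A),B\rangle.$$

**Remark.** See Appx. B.2 for the proof. For least squares over an affine subspace and rank-one $B$, the corresponding identity is the Sherman–Morrison formula, with $g$ the leverage within that subspace. Thm. 3.1 holds with the same constant for every periodic codebook. It fails without dither: two tied codewords can give $t\mapsto F(A+tB)$ a kink at zero.

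### 3.2 Finite-Pool Estimation Error

Consider one undamped layer of width $n$ and an i.i.d. pool with $\bar C=\mathbb E\,C(x)\succ0$. Put

$$S\triangleq\sum_{i=1}^MC(x_i),\qquad\mathcal E\triangleq\{S\succeq\tfrac M2\bar C\}.$$

Here we can also treat nearest-codeword search in an **arbitrary finite codebook**, with random weights in place of dither. In that setting, $w$ is independent of the pool and has a positive $C^1$ density $p$. We write $s=\nabla\log p(w)$ and assume $\mathbb E\|w\|^6+\mathbb E\|s\|^2<\infty$. The expectations defining $\Sigma$ and $F$ are then over $w$, and $\delta_*$ denotes the error under calibration with $\bar C$.

**Theorem 3.2 (Finite-Pool Fast Rate).**

*(a) Suppose $\operatorname{Tr}(\bar C^{-1}C(x))\le\kappa$ almost surely and $M>2\kappa$. Then $\Pr(\mathcal E)\ge1-ne^{-M/(8\kappa)}$, and every dithered quantizer satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle\Sigma(S),\bar C\rangle\big]\le\frac{M+2\kappa}{M-2\kappa}\,F(\bar C).$$

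*(b) Suppose $\mathbb E(u^\top C(x)u)^2\le h^2(u^\top\bar Cu)^2$ for all $u$. Let $\eta\in(0,1)$ and $M\ge c_0h^2(n+\log(2/\eta))$, where $c_0$ is an absolute constant. Then $\Pr(\mathcal E)\ge1-\eta$, and every finite codebook satisfies*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle\Sigma(S),\bar C\rangle\big]\le\Big(1+8h^2(1+\chi)\frac nM\Big)F(\bar C),\qquad\chi\triangleq\frac{\mathbb E\big[\|\delta_*\|_{\bar C}^3\,\|s\|_{\bar C^{-1}}\big]}{nF(\bar C)}.$$

**Remark.** See Appx. B.3 for the proof. Part (b) covers clipped formats, sparsity patterns, and the joint choice of a row's rounding and group scales from finite sets. The number of codewords does not enter.

For $w\sim\mathcal N(0,\sigma^2I)$ and $F(\bar C)\ge\sigma^2\|\bar C\|$, Gaussian concentration of the Lipschitz function $\|\delta_*\|_{\bar C}$ and Cauchy–Schwarz give $\chi=O\big(\sqrt{F(\bar C)\operatorname{Tr}\bar C^{-1}}/(\sigma n)\big)$. For $\bar C=I$, this is the order of the relative root-mean-square quantization error.

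## 4 Birth–Death Coreset Selection

**Connection to Leverage Scores.** Fix positive scores

$$\tau_i\ge\frac1M\sum_l\operatorname{Tr}\big(C_l^{-1}C_l(x_i)\big),\qquad D\triangleq\sum_i\tau_i\ge1.$$

The right-hand sides sum to the effective dimension $\sum_l\operatorname{Tr}(I-\lambda_lC_l^{-1})$. After discarding samples whose covariances all vanish, we can therefore always take $D\le\sum_ln_l$.

For $\gamma\in(0,\frac12)$ and a vector $k$ of nonnegative integer multiplicities, define

$$q_i\triangleq\frac{\tau_i}\gamma,\qquad B_i\triangleq\frac1{Mq_i}\bigoplus_lC_l(x_i),\qquad A(k)\triangleq\bigoplus_l\lambda_lI+\sum_ik_iB_i.$$

The full-pool matrix is $C\triangleq\bigoplus_lC_l=A(q)$. Let $g_i(k)\triangleq\operatorname{Tr}(A(k)^{-1}B_i)$ be the current leverage of one copy of sample $i$.

**Algorithm Design.** By Thm. 3.1, adding a copy of sample $i$ raises $F$ by at least $\langle\Sigma,B_i\rangle/(1+g_i)$. When $g_i<1$, deleting a copy lowers $F$ by at most $\langle\Sigma,B_i\rangle/(1-g_i)$. We choose transition rates that cancel these denominators:

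$$k\to k+e_i\ \text{ at rate }\ q_i(1+g_i),\qquad k\to k-e_i\ \text{ at rate }\ k_i[1-g_i]_+.\tag{4}$$

Regard $F$ and $\Sigma$ as acting on their own layer's block. For every dithered quantizer, the generator $\mathcal L$ of this chain then satisfies

$$\mathcal LF(A)\ \ge\ \sum_i(q_i-k_i)\langle\Sigma(A),B_i\rangle\ =\ \langle\Sigma(A),C\rangle-F(A).\tag{5}$$

The right side is the amount by which the quantizer overfits the current coreset. The left side averages to almost zero over a long run. Thus the chain controls overfitting without ever running a quantizer.

---

**Algorithm 1** Birth–Death Calibration Coreset (BDCC)

**Require:** Sample covariances $C_l(x_i)$, damping $\lambda_l$, scores $\tau_i$, accuracy $\varepsilon\in(0,1]$
**Ensure:** A weighted coreset $v$

1. Set $\gamma\leftarrow\varepsilon/(2+2\varepsilon)$ and $\theta\leftarrow\gamma^2/(1+M\gamma)$.
2. Start from $k_i^0\leftarrow\lceil q_i\rceil$ for all $i$.
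3. Run the chain (4) until an independent exponential time of rate $\theta$.
4. **return** $v_i\leftarrow k_i/(Mq_i)$.

---

**Theoretical Analysis.**

**Theorem 4.1 (Refitting Guarantee).** *For every pool, the output of Alg. 1 satisfies*

$$\mathbb E|v|_0\le\frac{2(1+\varepsilon)^2D}{\varepsilon}.$$

*For all weight matrices, all output curvatures, and every configuration $\alpha$ of dithered quantizers,*

$$\mathbb E\,\rho_v(\alpha)\le(1+\varepsilon)\,\rho^*(\alpha).$$

*The algorithm makes $O(D(1+M\varepsilon)/\varepsilon^3)$ transitions in expectation, each using polynomially many arithmetic operations.*

**Remark.** See Appx. B.4 for the proof. No independence is assumed, so the pool may consist of the individual tokens of correlated sequences. For one layer of width 4096 and $\varepsilon=0.05$, the size bound is below 181,000 tokens. The bound for reproducing the covariance exactly is about 8.4 million tokens, and the spectral bound of Boutsidis et al. (2013) is larger still.

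**Corollary 4.2 (Configuration Decisions).** *Refit every local candidate on $v$. There is a second weighted set of at most $\sum_l|\mathcal A_l|$ pool samples on which all prices $\rho_v(\alpha)$ are evaluated exactly. For any feasible family $\mathcal F$, let $\widehat\alpha$ minimize these prices and let $\alpha^*$ minimize $\rho^*$. Then*

$$\mathbb E\,\rho_v(\widehat\alpha)\le(1+\varepsilon)\rho^*(\alpha^*).$$

*If $\mu>0$ and $\rho^*(\alpha)\ge(1+\mu)\rho^*(\alpha^*)>0$ for every other feasible $\alpha$, then $\Pr(\widehat\alpha\ne\alpha^*)\le\varepsilon/\mu$.*

**Remark.** See Appx. B.5 for the proof. The same two weightings serve every budget and cost model. At fixed confidence, recovering the full-pool decision takes a number of samples linear in the inverse margin.

## 5 Lower Bounds

**Theorem 5.1 (Optimality and the Role of Dither).** *For every $L$ and even $n$, there is a pool of tokens for $L$ undamped layers of width $n$ such that the following hold for all $\varepsilon\in(0,1]$ and every random coreset $v$.*

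*(a) Give each layer one row and unit curvature, and let $\alpha$ use dithered GPTQ on $\mathbb Z^n$. If $\mathbb E\rho_v(\alpha)\le(1+\varepsilon)\rho^*(\alpha)$, then*

$$\mathbb E|v|_0\ge\tfrac1{288}\,L\min\{n^2,\,n/\varepsilon\}.$$

*(b) Suppose that, for every layer, every fixed row and every finite codebook, undithered nearest-codeword search refitted on $v$ has expected price at most $1+\varepsilon$ times the optimum. Then, for an absolute constant $c_1>0$,*

$$\mathbb E|v|_0\ge c_1L\min\{n^2,\,n/\varepsilon^2\}.$$

**Remark.** See Appx. B.6 for the proof. Both bounds are tight. Carathéodory's theorem reproduces all covariances with $Ln(n+1)/2$ samples, which together with Thm. 4.1 matches (a).

For (b), a sum $C$ of positive semidefinite matrices of order $d$ has a nonnegative reweighting $A$ with $O(d/\varepsilon^2)$ terms and $C\preceq A\preceq(1+\varepsilon)C$ (de Carli Silva et al., 2016). Taking $d=Ln$ gives the remaining upper bound.

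## 6 Conclusion

Dither reduces the calibration size needed for refitting from order $D/\varepsilon^2$ to order $D/\varepsilon$, and one selector attains the smaller order for all periodic codebooks.

The results concern the quadratic price and do not address distribution shift. BDCC reads the whole pool and returns unequal weights. Its guarantee assumes no clipping; we cover clipped codebooks only under the random-data assumptions of Thm. 3.2(b). We report no experiments.

## A Related Work

**Calibration Theory for PTQ.** PPCC introduced the problem of selecting calibration data to preserve configuration decisions. It proves an $M^{-1/2}$ bound on the finite-pool gap error of frozen candidates. George & Saab (2026) compare population error with damped calibration error uniformly over error vectors. At fixed damping per sample, their factor is $1+O(M^{-1/2})$. Chee et al. (2025) give absolute generalization bounds for a partial rounding under spectral decay. Our benchmark is the same quantizer calibrated on the full pool or the population.

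**Regression Coresets.** The closest results are the $O(n/\varepsilon^2)$ coreset for arbitrary constraints of Boutsidis et al. (2013) and the optimal $O(n/\varepsilon)$ sampler for unconstrained regression of Chen & Price (2019). Gajjar et al. (2026) revisit leverage sampling under constraints.

The price of dithered GPTQ is a sum of nested least-squares objectives, so the rate $n/\varepsilon$ is to be expected in that special case. We know of no earlier result giving this rate for nearest-codeword search. Non-convex classes have slow worst-case rates (Lee et al., 1998), and fast rates are known for targets far from ties (Mendelson, 2008). We assume no such separation.

**Techniques.** The independence created by dither is classical (Zamir & Feder, 1996), and the triangular decomposition of GPTQ follows Chee et al. (2023). Lem. B.1 uses integration by parts in the manner of Stein (1981) and of the statistical tilt symmetry of disordered systems (Schulz et al., 1988). The cubic test field turns that identity into a relative bound. Thm. 3.2 uses the standard exchangeability argument for stable learners (Shalev-Shwartz et al., 2010).

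Resolvent potentials come from Batson et al. (2012). Randomized exchanges biased by leverage-like quantities appear in Lau & Zhou (2020). For rank-one samples, our chain is reversible for the measure $\det(A(k))^2\prod_iq_i^{k_i}/k_i!$, whereas volume sampling (Dereziński et al., 2018) uses the first power of the determinant. Our proof needs neither reversibility nor a mixing bound.

## B Proofs

### B.1 Proof of Prop. 2.2

Linear changes of coordinates preserve prices and leverage scores, so we work in the quantizer's coordinates. For a vector $\xi$ on block $j$, let $U_j\xi$ minimize $\|u\|_A^2$ among vectors that vanish before block $j$ and equal $\xi$ on it.

The vector $AU_j\xi$ vanishes after block $j$. Hence $U_{j'}^\top AU_j=0$ for $j'\ne j$. Write $\delta=\sum_jU_j\xi_j$ and $P_j=U_j^\top AU_j$. Then $\|\delta\|_A^2=\sum_j\|\xi_j\|_{P_j}^2$, and block $j$ of $\delta$ equals $\xi_j$ plus a function of the earlier $\xi$'s.

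Step $j$ therefore chooses $\xi_j$ as the $P_j$-shortest vector in a translate of $\mathcal Q_j+z_j$. The translation depends only on $w$ and the earlier dithers, and the shortest vector is almost surely unique. By uniformity of $z_j$, the $\xi_j$ are independent, and each has the law of the shortest vector in $\mathcal Q_j+z_j$.

The periodic Lipschitz function $z\mapsto\min_{c\in\mathcal Q_j}\|c+z\|_{P_j}^2$ has gradient $2P_j\xi_j$ almost everywhere. Integrating over a cell gives $\mathbb E\xi_j=0$. It follows that $\mathbb E\delta=0$ and

$$\Sigma=\sum_j\Sigma_j,\qquad F=\sum_jF_j,\qquad F_j(A)=\mathbb E\min_{u\in X_j}\|u\|_A^2.\tag{6}$$

Here $X_j=\{0\}\times(\mathcal Q_j+z_j)\times\mathbb R^{d_j}$, where $d_j$ counts the later coordinates, and $\Sigma_j(A)$ is the second moment of the minimizer.

The set $X_j$ does not depend on $A$. So each $F_j$ satisfies (2), and so does their sum. Thus $F$ is a minimum of nondecreasing linear functions. Finally, the errors of different rows are independent and centered, which gives (3). ∎

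### B.2 Proof of Thm. 3.1

We replace the minimizer by a Gibbs distribution. For a measure $\nu$, a random shift $z$ and $\beta>0$, define

$$\mathsf G[f](z)\triangleq\frac{\int f(c+z)\,e^{-\beta\|c+z\|_A^2}\,d\nu(c)}{\int e^{-\beta\|c+z\|_A^2}\,d\nu(c)}.$$

We write $\delta=c+z$ for the variable being averaged, and consider two settings.

- *Periodic.* The measure $\nu$ is counting measure on a periodic codebook times Lebesgue measure on $\mathbb R^d$. The shift $z$ is uniform on a period cell times $[0,1]^d$. We set $s=0$.
- *Finite.* The measure $\nu$ is counting measure on the negative of a finite codebook, $z=w$, and $s$ is as in Sec. 3.2. The sign of the error does not affect any price.

**Lemma B.1 (Gibbs Variance Bound).** *Let $B\succeq0$, $b=\delta^\top B\delta$ and $g=\operatorname{Tr}(A^{-1}B)$. In both settings,*

$$\beta\,\mathbb E\operatorname{Var}_{\mathsf G}(b)\le2g\,\mathbb E\,\mathsf G[b]+\tfrac23\,\mathbb E\,\mathsf G\big[b\,s^\top A^{-1}B\delta\big].$$

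*Proof.* Take the vector field $\psi(\delta)=b\,A^{-1}B\delta$. Let $\delta'$ be an independent copy of $\delta$ under $\mathsf G$. Differentiating in $z$ gives

$$\operatorname{div}_z\mathsf G[\psi]=\mathsf G[\operatorname{div}\psi]-\beta\,\mathsf G^{\otimes2}\big[(\psi(\delta)-\psi(\delta'))^\top A(\delta-\delta')\big].\tag{7}$$

For the first term, $\operatorname{div}\psi=gb+2\delta^\top BA^{-1}B\delta\le3gb$.

For the second, put $y=B^{1/2}\delta$, $y'=B^{1/2}\delta'$ and $b'=\|y'\|^2$. The integrand equals

$$(by-b'y')^\top(y-y')=\tfrac12(b-b')^2+\tfrac12(b+b')\|y-y'\|^2\ \ge\ \tfrac34(b-b')^2,$$

because $(b-b')^2\le\|y+y'\|^2\|y-y'\|^2\le2(b+b')\|y-y'\|^2$. Its average is therefore at least $\frac32\operatorname{Var}_{\mathsf G}(b)$.

Finally, $\mathbb E\operatorname{div}_z\mathsf G[\psi]=-\mathbb E\,s^\top\mathsf G[\psi]$. In the periodic setting both sides vanish, since $\mathsf G[\psi]$ is smooth and periodic. In the finite setting this is integration by parts. It is justified by the moment assumptions, since $\mathsf G[\psi]$ and its derivatives grow at most cubically. Taking expectations in (7) proves the lemma. ∎

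We now prove the theorem. Since $t/(1+tg)$ is nonincreasing in $g$, we may take $g=\operatorname{Tr}(A^{-1}B)>0$.

**Rank one.** Let $B=xx^\top$. By (6), it suffices to treat each $F_j$. Delete the coordinates before block $j$. This cannot increase $g=\max_u(2u^\top x-\|u\|_A^2)$, so it suffices to prove the claim with the new value of $g$. We are now in the periodic setting.

Let $\mathsf G_t$ use the matrix $A+tB$, and set $\phi_\beta(t)=\mathbb E\,\mathsf G_t[b]$. We have $\operatorname{Tr}((A+tB)^{-1}B)=g/(1+tg)$, so Lem. B.1 gives

$$\phi_\beta'(t)=-\beta\,\mathbb E\operatorname{Var}_{\mathsf G_t}(b)\ge-\frac{2g}{1+tg}\,\phi_\beta(t).$$

Thus $(1+tg)^2\phi_\beta(t)$ is nondecreasing wherever $1+tg>0$.

As $\beta\to\infty$, $\mathsf G_t[b]$ converges for almost every $z$ to the value of $b$ at the unique minimizer. For domination, note that $b$ is at most a constant times $\|\delta\|_{A+tB}^2$. The Gibbs mean of this energy is nonincreasing in $\beta$, and at $\beta=1$ it is bounded in $z$. Hence

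$$\phi_\beta(t)\to\phi(t)\triangleq\langle\Sigma_j(A+tB),B\rangle,$$

and $(1+tg)^2\phi(t)$ is also nondecreasing.

By (2), $\phi$ is a supergradient of the concave function $t\mapsto F_j(A+tB)$. For either sign of $t$, it follows that

$$F_j(A+tB)-F_j(A)=\int_0^t\phi(u)\,du\ \ge\ \phi(0)\int_0^t\frac{du}{(1+ug)^2}=\frac{t\,\phi(0)}{1+tg}.$$

**General rank.** Diagonalizing $A^{-1/2}BA^{-1/2}$ writes $B$ as a convex combination of rank-one positive semidefinite matrices, each with leverage exactly $g$. Apply the rank-one inequality to each of them and use the concavity of $F$. ∎

### B.3 Proof of Thm. 3.2

The bounds on $\Pr(\mathcal E)$ are published results. Part (a) is the matrix Chernoff bound (Tropp, 2012). Under the moment assumption in (b), Theorem 3.1 of Oliveira (2013) states that, with probability at least $1-\eta$,

$$S/M\succeq\Big(1-7h\sqrt{(n+2\log(2/\eta))/M}\Big)\bar C.$$

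Let $B=C(x_{M+1})$ be a fresh sample and put $S'=S+B$. Exchangeability and (2) give

$$\mathbb E\big[\mathbf 1_{S'\succ0}\langle\Sigma(S'),B\rangle\big]=\frac{\mathbb E[\mathbf 1_{S'\succ0}F(S')]}{M+1}\le F(\bar C).\tag{8}$$

By independence, the quantity we must bound equals $\mathbb E[\mathbf 1_{\mathcal E}\langle\Sigma(S),B\rangle]$. On $\mathcal E$, write $g=\operatorname{Tr}(S^{-1}B)$.

**(a)** Here $g\le2\kappa/M<1$. Apply Thm. 3.1 at $S$ with $t=1$, and at $S'$ with $t=-1$:

$$\frac{\langle\Sigma(S),B\rangle}{1+g}\le F(S')-F(S)\le\frac{\langle\Sigma(S'),B\rangle}{1-g}.$$

Combining this with (8) proves (a).

**(b)** Integrate Lem. B.1 along $S+tB$ for $t\in[0,1]$. The leverage, $\mathsf G_t[b]$ and $\mathsf G_t[b^{3/2}]$ are all nonincreasing in $t$. Moreover,

$$|s^\top(S+tB)^{-1}B\delta|\le b^{1/2}\|S^{-1}s\|_B,$$

because $B^{1/2}(S+tB)^{-1}=(I+tB^{1/2}S^{-1}B^{1/2})^{-1}B^{1/2}S^{-1}$. Letting $\beta\to\infty$ by dominated convergence yields

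$$\langle\Sigma(S)-\Sigma(S'),B\rangle\le\mathbb E_w\Big[2g\|\delta\|_B^2+\tfrac23\|\delta\|_B^3\,\|S^{-1}s\|_B\Big],\tag{9}$$

where $\delta$ is fitted to $S$ and is independent of $B$.

On $\mathcal E$, Minkowski's inequality gives $(\mathbb E_Bg^2)^{1/2}\le h\operatorname{Tr}(S^{-1}\bar C)\le2hn/M$. Also, $\|S^{-1}s\|_{\bar C}\le\frac2M\|s\|_{\bar C^{-1}}$. By Hölder's inequality, the average of (9) over $B$ is at most

$$\frac{4h^2}M\,\mathbb E_w\Big[n\|\delta\|_{\bar C}^2+\tfrac13\|\delta\|_{\bar C}^3\,\|s\|_{\bar C^{-1}}\Big].\tag{10}$$

Optimality of $\delta$ gives $\mathbf 1_{\mathcal E}\|\delta\|_{\bar C}^2\le\frac2M\|\delta_*\|_S^2$. For fixed $w$, the right side has mean $2\|\delta_*\|_{\bar C}^2$. Since $M\ge h^2$, its $L^2$ norm is at most $2\sqrt2\|\delta_*\|_{\bar C}^2$. Consequently,

$$\mathbb E_S\big[\mathbf 1_{\mathcal E}\|\delta\|_{\bar C}^2\big]\le2\|\delta_*\|_{\bar C}^2,\qquad\mathbb E_S\big[\mathbf 1_{\mathcal E}\|\delta\|_{\bar C}^3\big]\le5\|\delta_*\|_{\bar C}^3.$$

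Substituting into (10) and adding (8) proves (b). ∎

### B.4 Proof of Thm. 4.1

Change coordinates within each layer so that $C=I$. Then $\operatorname{Tr}B_i\le\gamma$, and the initial state satisfies

$$I\preceq A(k^0)\preceq(1+M\gamma)I,\qquad\sum_ik_i^0\le(1+M\gamma)D/\gamma.\tag{11}$$

**Step 1: The stopped chain.** A deletion requires $g_i<1$, so $A(k)$ stays positive definite. There are finitely many supports, and each positive multiplicity is at least one. Hence $Y\triangleq A(k)^{-1}$ is bounded on the state space.

The total birth rate is therefore bounded, and the total death rate is at most $\sum_ik_i$. So the chain does not explode, and its maximum population up to the exponential time has all moments.

For $f$ of at most linear growth in $k$, Dynkin's formula now gives

$$\mathbb E[\mathcal Lf]=\theta\big(\mathbb Ef-f(k^0)\big).\tag{12}$$

From here on, expectations refer to the output state.

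**Step 2: The inverse.** The eigenvalues of $Y^{1/2}B_iY^{1/2}$ lie in $[0,g_i]$. It follows that

$$(A+B_i)^{-1}\preceq Y-\frac{YB_iY}{1+g_i},\qquad(A-B_i)^{-1}\preceq Y+\frac{YB_iY}{1-g_i}\quad\text{if }g_i<1.$$

Summing against the rates (4), and using $\sum_i(k_i-q_i)B_i=A-I$, gives

$$\mathcal LY\preceq Y(A-I)Y=Y-Y^2.\tag{13}$$

Apply (12), together with $Y(k^0)\preceq I$ and $2Y\preceq Y^2+I$:

$$\mathbb EY^2-I\preceq(1-\theta)(\mathbb EY-I)\preceq\tfrac{1-\theta}2(\mathbb EY^2-I).$$

Therefore $\mathbb EY^2\preceq I$. Cauchy–Schwarz gives $g_i^2\le\gamma\operatorname{Tr}(B_iY^2)$, and so

$$\mathbb Eg_i^2\le\gamma^2,\qquad\mathbb Eg_i\le\gamma,\qquad\mathcal Lg_i\le g_i-g_i^2/\gamma.\tag{14}$$

**Step 3: The multiplicities.** Put $a_i=(1+\gamma)q_i+\theta k_i^0$. The product rule for the generator reads

$$\mathcal L(k_ig_i)=k_i\mathcal Lg_i+q_i(1+g_i)\,g_i(k+e_i)-k_i[1-g_i]_+\,g_i(k-e_i),$$

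where a term with zero rate is omitted. Leverage decreases when a sample is added and increases when one is deleted. With (14), this gives

$$\begin{aligned}\mathcal L(k_ig_i)&\le k_i(g_i-g_i^2/\gamma)+q_i(1+g_i)g_i-k_i(1-g_i)g_i\\&=q_i(g_i+g_i^2)-\frac{1-\gamma}\gamma\,k_ig_i^2.\end{aligned}$$

By (12), the left side has expectation at least $-\theta\gamma k_i^0$. Hence

$$\mathbb E[k_ig_i^2]\le\frac{\gamma^2a_i}{1-\gamma}.\tag{15}$$

Next, $\mathcal Lk_i\le q_i(1+g_i)-k_i+k_ig_i$, while $\mathbb E[\mathcal Lk_i]\ge-\theta k_i^0$. Using $g_i\le\gamma/2+g_i^2/(2\gamma)$ and (15), we get

$$\mathbb Ek_i\le a_i+\frac\gamma2\,\mathbb Ek_i+\frac{\gamma a_i}{2(1-\gamma)},\qquad\text{so}\qquad\mathbb Ek_i\le\frac{a_i}{1-\gamma}.$$

Let $\omega=(1+\gamma+\gamma^2)/(1-\gamma)$. By (11) and the choice of $\theta$,

$$\mathbb EA\preceq\omega C,\qquad\mathbb E\sum_ik_i\le\omega D/\gamma.\tag{16}$$

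**Step 4: The price.** Fix a row quantizer. The leverage of $B_i$ within its layer is at most $g_i$, so Thm. 3.1 gives (5). Terms with $g_i\ge1$ have no deletion, and for them we use $0\ge-k_i\langle\Sigma,B_i\rangle$.

By (2), $F$ has linear growth. By (2) and (16), $\mathbb EF(A)\le\langle\Sigma(C),\mathbb EA\rangle\le\omega F(C)$. Also $F(A(k^0))\ge F(C)$. Combining (5) with (12) yields

$$\mathbb E\langle\Sigma(A),C\rangle\le(1+\theta)\,\mathbb EF(A)-\theta F(C)\le\big[1+(1+\theta)(\omega-1)\big]F(C).$$

Since $(1+\gamma^2)(2+\gamma)(1-2\gamma)\le2-3\gamma$, we have

$$(1+\theta)(\omega-1)\le(1+\gamma^2)\frac{\gamma(2+\gamma)}{1-\gamma}\le\frac{2\gamma}{1-2\gamma}=\varepsilon.$$

Summing over rows with (3) proves the price bound. The same inequality gives $\omega\le1+\varepsilon$, so (16) proves the size bound.

**Step 5: The running time.** The expected number of births is

$$\theta^{-1}\sum_iq_i(1+\mathbb Eg_i)\le\frac{(1+\gamma)D}{\gamma\theta}.$$

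Deaths exceed births by at most $\sum_ik_i^0$, which is bounded in (11). Each transition requires one matrix inversion and $M$ traces. ∎

### B.5 Proof of Cor. 4.2

After refitting, associate with each sample the vector of its undamped prices under all local candidates, averaged over the dither. This vector has $\sum_l|\mathcal A_l|$ coordinates. By Carathéodory's theorem for cones, the pool average is a nonnegative combination of at most that many sample vectors. The damping terms do not involve the samples, so this combination determines every $\rho_v(\alpha)$.

By (3) and the choice of $\widehat\alpha$,

$$\rho^*(\widehat\alpha)\le\rho_v(\widehat\alpha)\le\rho_v(\alpha^*).$$

Thm. 4.1 applied to $\alpha^*$ gives the first claim. Under the margin condition, $\widehat\alpha\ne\alpha^*$ forces the nonnegative variable $\rho_v(\alpha^*)-\rho^*(\alpha^*)$ to be at least $\mu\rho^*(\alpha^*)$. Markov's inequality gives the second claim. ∎

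### B.6 Proof of Thm. 5.1

Let $n=2m$. Call the coordinates $a\le m$ *left* and the coordinates $b>m$ *right*. Each layer has its own tokens, whose activations vanish in all other layers. These tokens are $e_a-e_b$ for every left–right pair, and $\sqrt m\,e_a$ for every left coordinate. Up to an irrelevant scale,

$$C=\begin{pmatrix}2mI&-J\\-J&mI\end{pmatrix}\succeq\frac m3I,$$

where $J$ is the all-ones matrix. Suppose the coreset keeps $N$ tokens of a given layer, with weights $v_{ab}$ on the pairs and matrix $A\succ0$.

**(a)** Let $u_j$ minimize $\|u\|_A^2$ subject to $u(j)=1$ and $u(i)=0$ for $i<j$. Let $U$ have columns $u_j$, and define $U^*$ from $C$ in the same way.

By Appx. B.1, $\Sigma(A)=UU^\top/12$ and $F(C)\le\operatorname{Tr}(C)/12=m^2/4$. Since $u_j-u_j^*$ is $C$-orthogonal to $u_j^*$, the relative excess price satisfies

$$\frac{\langle\Sigma(A),C\rangle}{F(C)}-1=\frac{\sum_j\|u_j-u_j^*\|_C^2}{12F(C)}\ge\frac{\|U-U^*\|_F^2}{9m}.\tag{17}$$

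We compare the lower-left $m\times m$ blocks of $U$ and $U^*$.

Taking entrywise absolute values does not increase $\|u\|_A$, so uniqueness of the minimizer gives $u_j\ge0$. Put $\pi_{ba}=v_{ab}/\sum_{a'}v_{a'b}$, whose denominator is positive because $A\succ0$. For $j\le m<b$, stationarity at coordinate $b$ gives

$$u_j(b)=\sum_a\pi_{ba}u_j(a)\ge\pi_{bj}.$$

If $N_b$ selected pairs contain $b$, then $\sum_j\pi_{bj}^2\ge1/N_b$. The block of $U$ therefore has squared Frobenius norm at least $\sum_b1/N_b\ge m^2/N$.

For $U^*$, stationarity shows that $u_j^*$ takes a common value $t$ on the right coordinates and the value $t/2$ on left coordinates after $j$. It also gives $mt=1+(m-j)t/2$, so $t=2/(m+j)$. The block of $U^*$ has Frobenius norm at most 2.

If $N\le m^2/16$, it follows that $\|U-U^*\|_F\ge m/(2\sqrt N)$, and (17) is at least $m/(36N)$. A layer with relative excess at most $2\varepsilon$ must therefore have $N\ge\min\{n^2,n/\varepsilon\}/144$. By Markov's inequality, the expected number of such layers is at least $L/2$. This proves (a).

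**(b)** Positive definiteness forces $N\ge n$, which suffices when $\varepsilon>1/400$. Otherwise put $\eta=80\varepsilon\le1/5$. Rescale $A$ so that $\lambda_{\min}(C^{-1}A)=1$. Call coordinate $j$ *bad* if $A_{jj}>(1+\eta)C_{jj}$, and *good* otherwise.

Take $w=0$. Consider the codebook consisting of $e_j/\sqrt{C_{jj}}$ and the first $r$ points of a dense sequence in the ellipsoid $\|\delta\|_C^2=1+\eta$. Its optimal price is 1, so the hypothesis allows an ellipsoid point to be chosen with probability at most $\varepsilon/\eta$.

If $j$ is bad, an ellipsoid point is strictly nearer under $A$ for all large $r$. Letting $r\to\infty$ gives $\Pr(j\text{ is bad})\le1/80$. With probability at least $1/2$, at most $m/20$ coordinates are bad.

On this event, restrict $V=(v_{ab})$ and $J$ to the good rows and columns. The matrix $A-C$ is positive semidefinite, and both of its diagonal blocks are diagonal matrices. On good coordinates, their entries are at most $2m\eta$ and $m\eta$, respectively. Hence $\|V-J\|_{\mathrm{op}}\le\sqrt2\,m\eta$, which implies

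$$\mathbf 1^\top V\mathbf 1\ge\big(\tfrac{19}{20}-\sqrt2\,\eta\big)m^2\ge\frac{m^2}2,\qquad\|V\|_F\le m(1+\eta\sqrt n).$$

The matrix $V$ has at most $N$ nonzero entries. By Cauchy–Schwarz,

$$N\ge\frac{(\mathbf 1^\top V\mathbf 1)^2}{\|V\|_F^2}\ge\frac{n^2}{16(1+80\varepsilon\sqrt n)^2}.$$

Taking expectations and summing over layers proves (b). ∎

## C Additional Discussion

**Spectral Accuracy Alone Does Not Give Thm. 4.1.** A sparsifier with $O(n/\varepsilon)$ samples has spectral error of order $\sqrt\varepsilon$. One might hope that dither always turns spectral error $\eta$ into excess price $O(\eta^2)$, uniformly in the dimension. The following example shows that it does not.

Take $C=I_{2m}$ and $A=(1+\eta)I_m\oplus(1-\eta)I_m$. For positive rationals $t$ and $\sigma$ with $1<\sigma^2<(1+\eta)/(1-\eta)$, use the periodic codebook

$$\mathcal Q=(\mathbb Z^m\times t\mathbb Z^m)\ \cup\ (t\mathbb Z^m\times\sigma\mathbb Z^m).$$

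Fix a small $t$ and let $m\to\infty$. By the law of large numbers, calibration with $C$ selects the first component with probability tending to one, while calibration with $A$ selects the second. The ratio of their prices under $C$ tends to $(\sigma^2+t^2)/(1+t^2)$, which can be arbitrarily close to $(1+\eta)/(1-\eta)$.

So the loss can be of first order in the spectral error even with dither. The proof of Thm. 4.1 relies on the coreset being built from random updates of small leverage, each controlled by Thm. 3.1.
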